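# THE PRICE OF OVERLAP IN MARKOV CHAIN DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

The decomposition theorems of Madras and Randall bound the spectral gap of a reversible chain using the gaps of its pieces and the overlaps of their equilibrium distributions. We determine how close to the truth such a bound can be brought, for a finite chain with a fixed number $k$ of pieces, where a piece is any reversible chain built from a share of the original mass and transitions. Pieces that are at least as fast as the whole chain can always be enlarged, at constant cost in their gaps, until the bound is within a factor $O(\log k/\log\log k)$ of the true gap. We construct chains for which every decomposition into at most $k$ fast pieces loses a factor of this order, even when the gaps and overlaps are used in the best possible way.

## 1. Introduction and main results.

Consider a chain on two states that switches with a small probability $\varepsilon$. Its spectral gap is $2\varepsilon$. The obvious pieces are the two single states. They do not overlap, so a decomposition theorem based on overlaps says nothing. Now give the pieces the distributions $(1-\varepsilon,\varepsilon)$ and $(\varepsilon,1-\varepsilon)$, and let each use half of the transitions. Both pieces are still fast, and their overlap recovers the gap exactly. Can fast pieces always be made to overlap this well? We shall see that they nearly can, and we shall find the order of the unavoidable loss.

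Throughout, $P$ is an irreducible chain on a finite set $\Omega$ with at least two points, reversible with respect to $\pi$. An *edge* is a pair $e=\{x,y\}$ of distinct states with positive conductance $c(e):=\pi(x)P(x,y)$. For nonnegative weights $m$ on states and $w$ on edges, put
$$V_m(f):=\min_s\sum_x m(x)|f(x)-s|^2,\qquad \mathcal E_w(f):=\sum_{e=\{x,y\}}w(e)|f(x)-f(y)|^2 .$$
We also use these forms for vector-valued $f$, where they are sums over coordinates. Note that $V_m$ increases with $m$. The eigenvalues of $I-P$ are $0=\lambda_1(P)\le\lambda_2(P)\le\cdots$, and
$$\operatorname{Gap}(P)=\lambda_2(P)=\inf_f \mathcal E_c(f)/V_\pi(f),$$
the infimum being over nonconstant $f$. A one-point chain is assigned gap 1.

A *decomposition* of $P$ into $k$ pieces consists of weights $a_j>0$, distributions $\phi_j$, and $\phi_j$-reversible chains $P_j$ on the support of $\phi_j$, such that
$$\sum_{j=1}^k a_j\phi_j=\pi,\qquad \sum_{j=1}^k a_j\phi_j(x)P_j(x,y)\le\pi(x)P(x,y)\quad(x\ne y).$$
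Equivalently, it consists of nonzero measures $m_j=a_j\phi_j$ and nonnegative edge weights $c_j$ with
$$\sum_j m_j=\pi,\qquad \sum_j c_j\le c,\qquad \sum_{e\ni x}c_j(e)\le m_j(x).\tag{1}$$
In these terms $\operatorname{Gap}(P_j)=\inf \mathcal E_{c_j}/V_{m_j}$. The *overlap chain* on $\{1,\dots,k\}$ is
$$Q(i,j):=a_j\sum_x\frac{\phi_i(x)\phi_j(x)}{\pi(x)}.$$
This is the aggregated matrix in equation (19) of Madras and Randall (2002). We also define
$$B:=\inf_f\frac{\sum_j\operatorname{Gap}(P_j)V_{m_j}(f)}{V_\pi(f)}.\tag{2}$$
For $k\ge2$, the decomposition method amounts to the inequalities
$$\operatorname{Gap}(P)\ \ge\ B\ \ge\ \operatorname{Gap}(Q)\min_j\operatorname{Gap}(P_j).\tag{3}$$
Section 1.1 explains (3) and shows that $B$ dominates both main bounds of Madras and Randall. It also shows that no bound using only the $a_j$, the $\phi_j$ and the gaps of the pieces can exceed $2B$, if it is valid for all decompositions.

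We write $C$ for absolute constants, which may change from line to line. Put
$$\Lambda_k:=\frac{\log \bar k}{\log\log \bar k},\qquad \bar k:=\max\{k,16\}.$$
Our first theorem starts from pieces that need not overlap at all, such as the restrictions of $P$ to the cells of a partition.

**THEOREM 1.1 (Overlap Theorem).** *Let $0<\gamma\le1$, and suppose that $P$ has a decomposition into $k\ge2$ pieces with gaps at least $\gamma$. Then $P$ has a decomposition $(a'_j,\phi'_j,P'_j)$ into $k$ pieces such that*
$$a_j'\phi_j'\ge\tfrac13a_j\phi_j,\qquad a_j'\le18a_j,\qquad \operatorname{Gap}(P_j')\ge\gamma/105,\tag{4}$$
*and whose overlap chain $Q'$ satisfies*
$$\gamma\,\lambda_i(Q')\ge\frac{\min\{\gamma,\lambda_i(P)\}}{C\Lambda_k}\qquad(i\le\min\{k,|\Omega|\}).\tag{5}$$
*In particular, if $\gamma\ge\operatorname{Gap}(P)$, then*
$$\frac{\operatorname{Gap}(P)}{C\Lambda_k}\le\operatorname{Gap}(Q')\min_j\operatorname{Gap}(P_j')\le\operatorname{Gap}(P).$$

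The loss does not depend on the size of $\Omega$, on the weights, or on the ratio of the two time scales. Our second theorem shows that its dependence on $k$ is the right one.

**THEOREM 1.2 (Loss Theorem).** *For every $k\ge625$ and $0<\varepsilon\le1/2$ there is an irreducible reversible chain $P$ on at most $2k$ states, with $\operatorname{Gap}(P)\le\varepsilon$, that has a decomposition into $k$ pieces with gaps at least $(\log k)^{-2}$. Nevertheless,*
$$B\le\frac{C}{\Lambda_k}\operatorname{Gap}(P)\tag{6}$$
*for every decomposition of $P$ that satisfies either of the following conditions:*

(a) *it has at most $k$ pieces, and $\operatorname{Gap}(P_j)\ge k\varepsilon$ for all $j$;*

(b) *it has any number of pieces, and $a_j\operatorname{Gap}(P_j)\ge8\varepsilon$ for all $j$.*

Since $\varepsilon$ may be arbitrarily small, Theorem 1.1 fails with $o(\Lambda_k)$ in place of $\Lambda_k$. This remains so if the constant 105 is replaced by any function of $k$, and the product bound by $B$. Some condition like (a) or (b) is necessary, since the one-piece decomposition has $B=\operatorname{Gap}(P)$; see also the remark in Section 5.

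The remainder of this section relates these results to earlier ones. Sections 2 and 3 state two tools from the geometry of normed spaces. Section 4 proves Theorem 1.1, and Section 5, which is independent of it, proves Theorem 1.2. The two tools are proved in Appendices A and B.

### 1.1. The bounds of Madras and Randall.

The first inequality in (3) follows by summing $\operatorname{Gap}(P_j)V_{m_j}\le\mathcal E_{c_j}$. For the second, define $T:L^2(\pi)\to L^2(a)$ by $Tf(j)=\sum_x\phi_j(x)f(x)$. Then
$$\mathcal V(f):=\sum_jV_{m_j}(f)=(f,(I-T^*T)f)_\pi,\qquad Q=TT^*.\tag{7}$$
The operators $T^*T$ and $TT^*$ have the same nonzero eigenvalues. Hence, for $i\le\min\{k,|\Omega|\}$, the $i$th smallest eigenvalue of the form $\mathcal V$ on $L^2(\pi)$ is $\lambda_i(Q)$. This is essentially the argument of Caracciolo, Pelissetto and Sokal, presented in Appendix A of Madras and Randall (2002).

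To see that $B$ uses the data optimally, replace each piece whose gap $\gamma_j$ is at most 1 by the chain that holds with probability $1-\gamma_j$ and otherwise samples from $\phi_j$. The weights, distributions and gaps are unchanged. Every piece now has $\mathcal E_{c_j}\le2\operatorname{Gap}(P_j)V_{m_j}$. So the chain with conductances $\sum_jc_j$ has the same data and has gap at most $2B$.

In the Density Decomposition Theorem, $P=R^{[\pi]}$ and $P_j=R^{[\phi_j]}$ are Metropolis–Hastings chains with a common reversible proposal $R$. The proof in Section 5 of Madras and Randall (2002) verifies (1) and then bounds $B$ from below.

Their State Decomposition Theorem concerns a cover by sets $A_j$, in which each $x$ lies in $N(x)\le\Theta$ sets. Take $m_j=\pi1_{A_j}/N$, and take $c_j=c/\Theta$ on edges inside $A_j$. Then $\operatorname{Gap}(P_j)\ge\operatorname{Gap}(P_{[A_j]})/\Theta$ and $V_{m_j}\ge V_{\pi1_{A_j}}/\Theta$. Their inequalities (29) and (38), together with (7) applied to their density $\kappa$, give $\sum_jV_{\pi1_{A_j}}\ge\operatorname{Gap}(P_H)V_\pi$. So $B$ is at least their bound $\Theta^{-2}\operatorname{Gap}(P_H)\min_j\operatorname{Gap}(P_{[A_j]})$.

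The two-state example shows that the new pieces in Theorem 1.1 cannot in general be restrictions to sets. They can be Metropolis–Hastings chains, at a cost that depends on the proposal.

**COROLLARY 1.3.** *In Theorem 1.1, suppose that $P=R^{[\pi]}$, where $R$ is reversible with respect to a positive density and its nonzero off-diagonal entries are at least $r$. Then one may take $P_j'=R^{[\phi_j']}$, with gaps at least $r\gamma/105$ and with (5) unchanged.*

**PROOF.** On each edge $\{x,y\}$ of $P$,
$$\phi_j'(x)R^{[\phi_j']}(x,y)=\min\{\phi_j'(x)R(x,y),\phi_j'(y)R(y,x)\}\ge r\min\{\phi_j'(x),\phi_j'(y)\}.$$
The last minimum is at least $\phi_j'(x)P_j'(x,y)$ for the chain $P_j'$ of Theorem 1.1. The overlap chain does not depend on the kernels. $\square$

### 1.2. Other work.

Martin and Randall (2006) and Jerrum, Son, Tetali and Vigoda (2004) give decomposition bounds for disjoint pieces. Ge, Lee and Risteski (2018) treat mixtures whose Dirichlet forms decompose, as ours do. Qin (2025) unifies many such bounds, and Qin (2026) develops them further for mixture targets. These results take a decomposition as given. Woodard, Schmidler and Huber (2009) give upper bounds on the gaps of tempering chains. Oveis Gharan and Trevisan (2014) construct fast disjoint pieces from spectral information. We know of no earlier result that produces, for a general chain, overlaps which make (3) nearly an equality, nor of one that limits how well this can be done.

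Our proof adds weighted paths to the pieces. Path arguments for Poincaré inequalities are familiar from Diaconis and Stroock (1991), and the passage from a routing problem to a dual metric from Leighton and Rao (1999). A connection between routing and Lipschitz extension was found for vertex sparsifiers by Makarychev and Makarychev (2010).

## 2. Smoothing a map with few values.

The factor $\Lambda_k$ enters Theorem 1.1 only through the following result.

**THEOREM 2.1.** *Let $(X,d)$ be a pseudometric space and let $\tau:X\to[0,\infty)$. Let $g$ be a map from $X$ to a Euclidean space that takes at most $k$ values and satisfies*
$$|g(x)-g(y)|\le\tau(x)+\tau(y)+d(x,y)\qquad(x,y\in X).$$
*Then, with $A=45\sqrt{\Lambda_k}$, there is a map $F$ into the same space such that*
$$|F(x)-F(y)|\le A\,d(x,y),\qquad |F(x)-g(x)|\le A\,\tau(x).$$

For example, start with a 1-Lipschitz map on a $k$-point subset of $X$. Let $\tau$ be the distance to the subset, and let $g$ be the value at a nearest point. Then $F$ is an $A$-Lipschitz extension. For this extension problem, Johnson and Lindenstrauss (1984) proved the upper bound $C\sqrt{\log k}$ and a lower bound of order $\sqrt{\Lambda_k}$. Theorem 2.1 therefore matches their lower bound. We know no reference for it and give a full proof in Appendix A, without claiming priority for this by-product.

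Two ideas in that proof are borrowed. Extending random scalar projections and then reassembling them goes back to Marcus and Pisier (1984). Gaining a factor $\log\log k$ by averaging over scales is due to Lee and Naor (2005), who obtained the bound $C\Lambda_k$ for arbitrary Banach targets.

## 3. A walk near a Euclidean subspace.

The example is built from a lattice walk that cannot travel far by changing only a few coordinates.

**PROPOSITION 3.1.** *There is an absolute constant $C_0$ with the following property. For each $n\ge2$ there are $N\le 2n$, a set $U\subset\mathbb Z^N$ with $|U|\le(n+3)^{2n}$, and a reversible chain $K$ on $U$ that always moves to a lattice neighbor, with equilibrium distribution $\rho>0$, such that*
$$\operatorname{Gap}(K)\ge\frac1{8n^2},\qquad V_\rho(\mathrm{id})\ge\frac{n^2}{24},\tag{8}$$
*where $\mathrm{id}(v)=v$, and*
$$\sqrt n\,|v-v'|_2\le C_0\big(|v-v'|_1+n\big)\qquad(v,v'\in U).\tag{9}$$

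The proof, in Appendix B, discretizes an almost Euclidean subspace of $\ell_1$. This geometric idea comes from the lower bound of Johnson and Lindenstrauss (1984).

## 4. Creating overlap.

This section proves Theorem 1.1. Let $\ell=\lceil\gamma^{-1/2}\rceil$, so that $1/\gamma\le\ell^2\le4/\gamma$.

A *link* $p$ is a simple path from a state $x_p$ to a state $y_p$, with between 1 and $\ell$ edges, together with integers $\theta_p(e)\in\{1,\dots,2\ell\}$ on its edges such that $\sum_{e\in p}1/\theta_p(e)\le1$. Set $\theta_p=0$ off the path. There are finitely many links. Each satisfies $\sum_e\theta_p(e)\le8/\gamma$ and, by the Cauchy–Schwarz inequality,
$$|f(z)-f(x_p)|^2\le\mathcal E_{\theta_p}(f)\qquad\text{for every state $z$ on $p$}.\tag{10}$$
A *routing* assigns weights $\omega_p\ge0$ to the links so that
$$\sum_p\omega_p\theta_p\le c,\qquad\sum_{p:\,x\in\{x_p,y_p\}}\omega_p\le\gamma\pi(x)\quad(x\in\Omega).\tag{11}$$
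Define
$$\mathcal L_\omega(f):=\sum_p\omega_p|f(x_p)-f(y_p)|^2,\qquad \mathcal S(f):=\min_F\big\{\mathcal E_c(F)+\gamma\|f-F\|^2\big\},$$
where $\|\cdot\|$ is the norm of $L^2(\pi)$. Expanding in eigenfunctions of $P$ shows that $\mathcal S$ is a quadratic form whose $i$th eigenvalue is
$$\frac{\gamma\lambda_i(P)}{\gamma+\lambda_i(P)}\ge\frac12\min\{\gamma,\lambda_i(P)\}.\tag{12}$$
Let $\mathcal V$ be the form (7) of the given decomposition, and let $A$ be as in Theorem 2.1.

**LEMMA 4.1.** *There is a routing $\omega$ such that $\mathcal S(f)\le16A^2\big(\gamma\mathcal V(f)+\mathcal L_\omega(f)\big)$ for all $f$.*

**PROOF.** Let $M_\omega$ be the symmetric matrix of the form $16A^2(\gamma\mathcal V+\mathcal L_\omega)-\mathcal S$. Apply the minimax theorem to $\operatorname{tr}(M_\omega Y)$, with $\omega$ ranging over routings and $Y$ over nonnegative definite matrices of trace 1. Each such $Y$ is the Gram matrix of a vector-valued function. It therefore suffices to fix a vector-valued $f$ and prove that
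$$\mathcal S(f)\le16A^2\big(\gamma\mathcal V(f)+J\big),\qquad J:=\max_\omega\mathcal L_\omega(f).\tag{13}$$

By linear programming duality there are $u(e)\ge0$ and $\sigma(x)\ge0$ such that
$$J=\sum_ec(e)u(e)^2+\gamma\|\sigma\|^2$$
and, for every link $p$,
$$|f(x_p)-f(y_p)|^2\le\sigma(x_p)^2+\sigma(y_p)^2+\sum_e\theta_p(e)u(e)^2.$$

Take a simple path from $x$ to $y$ with $h\le\ell$ edges, and let $D$ be the sum of $u(e)$ along it. If $D>0$, put
$$\theta(e)=\left\lceil\frac{2D}{u(e)+D/h}\right\rceil;$$
if $D=0$, put $\theta(e)=h$. In both cases we get a link with $\sum_e\theta(e)u(e)^2\le3D^2$. Hence
$$|f(x)-f(y)|\le\sigma(x)+\sigma(y)+2D.\tag{14}$$

Now give each edge $e=\{x,y\}$ the length
$$t(e)=2u(e)+\frac{\sigma(x)+\sigma(y)}\ell,$$
and let $d$ be the shortest-path pseudometric. Since $\sum_{e\ni x}c(e)\le\pi(x)$,
$$\sum_ec(e)t(e)^2\le8\sum_ec(e)u(e)^2+\frac4{\ell^2}\|\sigma\|^2\le8J.\tag{15}$$
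On a simple path $x_0,\dots,x_h$ of any length, some residue class of indices modulo $\ell$ carries at most a fraction $1/\ell$ of $\sum_{0<i<h}\sigma(x_i)$. Cut the path at the interior indices in that class, and apply (14) to each segment. Each cut point is counted twice, and the second term of $t$ pays for this. Thus
$$|f(x)-f(y)|\le\sigma(x)+\sigma(y)+d(x,y)\qquad(x,y\in\Omega).\tag{16}$$

Among the $k$ means $\sum_z\phi_j(z)f(z)$, let $g(x)$ be one that is nearest to $f(x)$. Since $\sum_jm_j=\pi$, we have $\|f-g\|^2\le\mathcal V(f)$. Put $\tau=\sigma+|f-g|$. Then
$$\gamma\|\tau\|^2\le2J+2\gamma\mathcal V(f),$$
and (16) shows that $g$ and $\tau$ satisfy the hypothesis of Theorem 2.1. The resulting $F$ has $|f-F|\le(A+1)\tau\le2A\tau$. By (15), it also has $\mathcal E_c(F)\le8A^2J$. Therefore
$$\mathcal S(f)\le8A^2J+8A^2\big(J+\gamma\mathcal V(f)\big),$$
which proves (13). $\square$

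Fix this routing. We share each link among the pieces in proportion to their masses at its starting point. Let
$$\omega_{pj}:=\omega_p\frac{m_j(x_p)}{\pi(x_p)},\qquad \mu_p:=\frac1\gamma\delta_{y_p}+\sum_{e=\{z,z'\}}\theta_p(e)(\delta_z+\delta_{z'}).$$
The measure $\mu_p$ has total mass at most $17/\gamma$, and (11) gives
$$\sum_{p:\,x_p=x}\omega_{pj}\le\gamma\,m_j(x).\tag{17}$$
Define
$$\tilde m_j:=m_j+\sum_p\omega_{pj}\mu_p,\qquad \tilde c_j:=c_j+\sum_p\omega_{pj}\theta_p,\qquad \tilde m:=\sum_j\tilde m_j.$$
By (1) and (11),
$$\pi\le\tilde m\le3\pi,\qquad\sum_j\tilde c_j\le2c,\qquad\sum_{e\ni x}\tilde c_j(e)\le\tilde m_j(x).$$
Consequently
$$m_j':=\tilde m_j\,\pi/\tilde m,\qquad c_j':=\tilde c_j/3$$
satisfy (1), and $\tilde m_j/3\le m_j'\le\tilde m_j$. These are the new pieces. By (17), $\tilde m_j$ has total mass at most $18a_j$, so the first two assertions of (4) hold.

For the third, let $f$ be real with mean zero under $\phi_j$. By (10),
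$$\sum_z\mu_p(z)f(z)^2\le\frac{34}\gamma\big(f(x_p)^2+\mathcal E_{\theta_p}(f)\big).$$
Using (17) and then $\gamma V_{m_j}\le\mathcal E_{c_j}$, we obtain
$$V_{m_j'}(f)\le\sum_z\tilde m_j(z)f(z)^2\le35V_{m_j}(f)+\frac{34}\gamma\sum_p\omega_{pj}\mathcal E_{\theta_p}(f)\le\frac{105}\gamma\mathcal E_{c_j'}(f).$$

It remains to estimate the overlaps. For any numbers $s_j$,
$$\sum_{j,z}\tilde m_j(z)(f(z)-s_j)^2\ge\sum_{j,z}m_j(z)(f(z)-s_j)^2+\frac1\gamma\sum_{j,p}\omega_{pj}(f(y_p)-s_j)^2.$$
The first sum on the right is at least $\mathcal V(f)$. By (17), it is also at least $\gamma^{-1}\sum_{j,p}\omega_{pj}(f(x_p)-s_j)^2$. Using half of it in each way, we see that the right side is at least $\mathcal V(f)/2+\mathcal L_\omega(f)/(4\gamma)$. So the form $\mathcal V'$ of the new decomposition satisfies
$$\gamma\mathcal V'\ge\frac{\gamma\mathcal V+\mathcal L_\omega}{12}\ge\frac{\mathcal S}{192A^2}.$$
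Now (5) follows from (7), (12) and the min–max principle. The last assertion of Theorem 1.1 follows from (3), (4) and (5). $\square$

## 5. The unavoidable loss.

This section proves Theorem 1.2. Let $n$ be the largest integer with $(n+3)^{2n}\le k$. Then $n\ge2$, and
$$n+4\le3n\le\log k<(2n+2)\log(n+4)\le3n\log\log k.$$
In particular, $n\ge\Lambda_k/3$.

Take $U$, $K$ and $\rho$ from Proposition 3.1. Adjoin $k$ new states $1,\dots,k$, called *traps*. Since $|U|\le k$, we can give each trap $i$ a site $v_i\in U$ and a weight $\rho_i>0$ so that $\sum_{i:\,v_i=v}\rho_i=\rho(v)$ for all $v\in U$. Define $P$ by
$$\pi(v)=\varepsilon\rho(v),\qquad\pi(i)=(1-\varepsilon)\rho_i,$$
$$c(\{v,v'\})=\frac\varepsilon2\rho(v)K(v,v'),\qquad c(\{i,v_i\})=\frac{\varepsilon\rho_i}{2n^2}.$$
At each state the total conductance is at most the mass, so this defines a Markov chain, which holds with the remaining probability.

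If $f$ has mean zero on $U$ under $\rho$, then (8) gives
$$V_\pi(f)\le2\sum_v\rho(v)f(v)^2+2\sum_i\rho_i\big(f(i)-f(v_i)\big)^2\le\frac{32n^2}\varepsilon\mathcal E_c(f).$$
In the other direction, $\rho_i\le1/2$ because $K$ never holds. So the indicator of trap $i$ has variance at least $\rho_i/4$. Together these give
$$\frac\varepsilon{32n^2}\le\operatorname{Gap}(P)\le\frac{2\varepsilon}{n^2}\le\varepsilon.\tag{18}$$
For the fast decomposition, give piece $i$ the measure $\rho_i(\varepsilon\delta_{v_i}+(1-\varepsilon)\delta_i)$ and the whole conductance of $\{i,v_i\}$. Its gap is at least $1/(2n^2)\ge(\log k)^{-2}$.

Call a piece *anchored* if its distribution gives probability at least $1/2$ to a single trap.

**LEMMA 5.1.** *Under condition* (a) *or* (b)*, every piece is anchored.*

**PROOF.** For a set $H$ of traps, testing piece $j$ with $1_H$ gives
$$\operatorname{Gap}(P_j)\,m_j(H)\big(1-\phi_j(H)\big)\le\frac\varepsilon{2n^2}\sum_{i\in H}\rho_i.\tag{19}$$

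Assume (a). For each trap $i$, some piece $j$ has $m_j(i)\ge\rho_i/(2k)$. Then (19) gives $1-\phi_j(i)\le1/n^2\le1/4$. So different traps select different pieces. There are $k$ traps and at most $k$ pieces, so every piece is selected.

Assume (b). Gaps are at most 2, so $a_j\ge4\varepsilon$, and hence $\phi_j(U)\le1/4$. If piece $j$ is not anchored, then adding traps one at a time produces a set $H$ with $1/4\le\phi_j(H)\le3/4$. Now (19) gives $a_j\operatorname{Gap}(P_j)\le8\varepsilon/(3n^2)$, contrary to (b). $\square$

To finish the proof, assign length $t(e)=1$ to lattice edges and $t(e)=n$ to trap edges. Then
$$\sum_ec(e)t(e)^2=\frac\varepsilon4+\frac\varepsilon2\le\varepsilon.\tag{20}$$
We test (2) with the coordinates of the map $f(v)=v$, $f(i)=v_i$. The distribution of $f$ under $\pi$ is $\rho$, so $V_\pi(f)\ge n^2/24$.

Suppose that piece $j$ is anchored at trap $i$, and let $D(x)$ be the $t$-distance from $i$ to $x$. For $x\ne i$ we have $D(x)\ge n+|f(x)-v_i|_1$. Hence (9) gives
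$$|f(x)-v_i|_2\le C_0D(x)/\sqrt n\qquad\text{for every }x.$$
Since $D$ vanishes on at least half the mass of $m_j$, the Cauchy–Schwarz inequality gives $\sum_xm_j(x)D(x)^2\le2V_{m_j}(D)$. Therefore
$$\operatorname{Gap}(P_j)V_{m_j}(f)\le\frac{2C_0^2}n\operatorname{Gap}(P_j)V_{m_j}(D)\le\frac{2C_0^2}n\mathcal E_{c_j}(D)\le\frac{2C_0^2}n\sum_ec_j(e)t(e)^2.$$
Summing over $j$ and using (1), (20) and (18), we find
$$B\le\frac{48C_0^2\varepsilon}{n^3}\le\frac{1536C_0^2}{n}\operatorname{Gap}(P).$$
Since $n\ge\Lambda_k/3$, this proves (6). $\square$

**REMARK.** The limit of $k$ pieces in (a) matters. In this example, a $(k+1)$st piece of weight $\varepsilon$ would reduce the loss to a constant: take the same chain with parameter $1/2$ in place of $\varepsilon$. Estimating the gap of that piece is essentially the original problem, and condition (b) excludes pieces of such small weight. We do not know whether $2k$ fast pieces of unrestricted weight always permit a constant loss.

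## APPENDIX

### A. The smoothing theorem.

Here we prove Theorem 2.1. Since $\Lambda_k$ is nondecreasing, we may assume that $g$ has exactly $k$ values $b_1,\dots,b_k$. Consider the convex set
$$\mathcal K:=\{D\in(0,\infty)^k:\ |b_i-b_j|\le D_i+D_j\text{ for all }i,j\}.$$
We shall construct a map $G$ on $\mathcal K$ such that
$$|G(D)-G(D')|\le A|D-D'|_\infty,\qquad|G(D)-b_i|\le AD_i\quad\text{for all }i.\tag{21}$$
By continuity, $G$ and (21) extend to the closure of $\mathcal K$. The functions
$$D_i(x):=\inf\{d(x,y)+\tau(y):\ g(y)=b_i\}$$
are 1-Lipschitz, and the hypothesis on $g$ places $D(x)$ in that closure. Moreover $D_i(x)\le\tau(x)$ when $g(x)=b_i$. So $F(x)=G(D(x))$ will prove the theorem.

*One scale.* Let $Z$ be a standard Gaussian vector in the target space. For $\beta>0$ define
$$H_\beta(z,D):=\frac1\beta\log\sum_i\exp\big(\beta\langle z,b_i\rangle-4\beta^2D_i^2\big).$$
Let $p_i$ be the $i$th term of this sum divided by the total, evaluated at $z=Z$. Put
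$$G_\beta(D):=E\sum_ip_ib_i=E\big[ZH_\beta(Z,D)\big];$$
the two expressions agree by Gaussian integration by parts.

Fix $D\in\mathcal K$, and let $o$ be an index with $D_o=r:=\min_iD_i$. Then $|b_i-b_o|\le2D_i$ for all $i$. Write
$$\Psi(\beta):=\log\sum_ie^{-\beta^2D_i^2},\qquad\Delta(\beta):=\Psi(\beta)-\Psi(2\beta)\ge0.$$
The key estimate is
$$\beta^2E\sum_ip_iD_i^2\le\Delta(\beta).\tag{22}$$
Indeed, Jensen's inequality gives
$$\beta^2\sum_ip_iD_i^2\le\log\sum_ie^{\beta\langle Z,b_i-b_o\rangle-3\beta^2D_i^2}-\log\sum_ie^{\beta\langle Z,b_i-b_o\rangle-4\beta^2D_i^2}.$$
Since $Ee^{\beta\langle Z,b_i-b_o\rangle}\le e^{2\beta^2D_i^2}$, the first logarithm has mean at most $\Psi(\beta)$. The second is convex in $Z$, so its mean is at least $\Psi(2\beta)$. This proves (22).

A first consequence is
$$|G_\beta(D)-b_o|\le2E\sum_ip_iD_i\le2\sqrt{\Delta(\beta)}/\beta.\tag{23}$$
For a second, differentiate in $D$ in a direction $h$ with $|h|_\infty\le1$. Then $\partial_hH_\beta=-8\beta\sum_ip_iD_ih_i$. The coordinates of $Z$ are orthonormal random variables, so Bessel's inequality and (22) give
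$$|\partial_hG_\beta|=\big|E[Z\,\partial_hH_\beta]\big|\le\big(E(\partial_hH_\beta)^2\big)^{1/2}\le8\sqrt{\Delta(\beta)}.\tag{24}$$

*Averaging the scales.* Let $M=\sqrt{\log\bar k}$, so that $\log M\ge1/2$. Define
$$G(D):=\frac1{\log M}\int_{1/r}^{M/r}G_\beta(D)\frac{d\beta}\beta.$$
For $\beta\le2M/r$ we have $-4\log\bar k\le\Psi(\beta)\le\log\bar k$. Hence $\Delta\le5\log\bar k$ on the range of integration. The same bound holds for the integral of $\Delta$, because it telescopes:
$$\int_{1/r}^{M/r}\Delta(\beta)\frac{d\beta}\beta=\int_{1/r}^{2/r}\Psi(\beta)\frac{d\beta}\beta-\int_{M/r}^{2M/r}\Psi(\beta)\frac{d\beta}\beta\le5\log\bar k.$$
By the Cauchy–Schwarz inequality,
$$\frac1{\log M}\int_{1/r}^{M/r}\sqrt{\Delta(\beta)}\,\frac{d\beta}\beta\le\sqrt{\frac{5\log\bar k}{\log M}}=\sqrt{10\Lambda_k}.\tag{25}$$
Combining (23) and (25) gives $|G(D)-b_i|\le2r\sqrt{10\Lambda_k}+2D_i\le AD_i$.

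Finally, move $D$ along a segment in $\mathcal K$ with velocity $h$, where $|h|_\infty\le1$. Then $r$ is piecewise linear with $|r'|\le1$, and $G$ is continuous and piecewise smooth, with derivative
$$\frac1{\log M}\left[\int_{1/r}^{M/r}\partial_hG_\beta\frac{d\beta}\beta-\frac{r'}r\big(G_{M/r}-G_{1/r}\big)\right].$$
By (23), $|G_{M/r}-G_{1/r}|\le4r\sqrt{5\log\bar k}$. Together with (24) and (25), this bounds the norm of the derivative by
$$8\sqrt{10\Lambda_k}+\frac{4\sqrt{10\Lambda_k}}{\sqrt{\log M}}\le14\sqrt{10\Lambda_k}\le A.$$
This establishes (21). $\square$

### B. The lattice walk.

Here we prove Proposition 3.1. By a theorem of Kashin (1977), there is an absolute $c_0>0$ such that, for every $n$, some $n$-dimensional subspace $L\subset\mathbb R^{2n}$ satisfies
$$|\xi|_1\ge c_0\sqrt n\,|\xi|_2\qquad(\xi\in L).$$
Discard any coordinates that vanish identically on $L$, leaving $N\le2n$ coordinates.

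Let $\xi$ be uniform on an $n$-dimensional cube in $L$, centered at 0, with side $\sqrt n$. Then $|\xi|_2\le n/2$ and $E|\xi|_2^2=n^2/12$. Almost surely no coordinate of $\xi$ is an integer. Given $\xi$, round its coordinates independently up or down to obtain $X\in\mathbb Z^N$ with $E[X\mid\xi]=\xi$. Let $\nu$ be the law of $X$, and let $U$ be its support.

Each point of $U$ is within $\ell_\infty$ distance 1 of the cube, so $|U|\le(n+3)^{2n}$. If $\eta$ and $\eta'$ are such points of the cube for $v$ and $v'$, then
$$\sqrt n\,|v-v'|_2\le\sqrt n\,|\eta-\eta'|_2+2\sqrt{nN}\le c_0^{-1}\big(|v-v'|_1+2N\big)+2\sqrt{nN}.$$
This gives (9).

Let $X^{(i)}$ be $X$ with its $i$th coordinate rounded the other way; it also lies in $U$ almost surely. For a lattice edge $e$ and a point $v\in U$, put
$$q(e):=\sum_{i=1}^N\Pr\big[\{X,X^{(i)}\}=e\big],\qquad w(v):=\sum_{e\ni v}q(e).$$
Let $K(v,v')=q(\{v,v'\})/w(v)$. This chain is reversible with respect to $\rho=w/(2N)$. Since $w\ge N\nu$,
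$$V_\rho(\mathrm{id})\ge\tfrac12V_\nu(\mathrm{id})\ge\tfrac12E|\xi|_2^2=n^2/24.$$

It remains to bound the gap. Let $f$ be a real function on $U$, extended by zero to $\mathbb Z^N$. Then
$$\mathcal E_q(f)=\sum_iE\big(f(X)-f(X^{(i)})\big)^2.$$
The conditional mean $\tilde f(\xi)=E[f(X)\mid\xi]$ is the multilinear interpolation of $f$. It is continuous and piecewise polynomial. Its $i$th partial derivative is the conditional mean of the increment of $f$ along the edge $\{X,X^{(i)}\}$, so $E|\nabla\tilde f(\xi)|^2\le\mathcal E_q(f)$.

On a cube of side $s$, the variance of a function is at most $s^2/2$ times its mean squared gradient. The gradient along $L$ is no longer than the full gradient, so $\operatorname{Var}\tilde f(\xi)\le(n/2)\mathcal E_q(f)$. The Efron–Stein inequality for the independent roundings gives $E\operatorname{Var}(f(X)\mid\xi)\le\mathcal E_q(f)/4$. Hence $V_\nu(f)\le n\mathcal E_q(f)$. Writing $\bar f=Ef(X)$, we conclude that
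$$V_w(f)\le\sum_iE\big[(f(X)-\bar f)^2+(f(X^{(i)})-\bar f)^2\big]\le3NV_\nu(f)+2\mathcal E_q(f)\le8n^2\mathcal E_q(f).$$
Since $\operatorname{Gap}(K)=\inf\mathcal E_q/V_w$, this completes the proof of (8). $\square$

## REFERENCES

DIACONIS, P. and STROOCK, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* **1** 36–61.

GE, R., LEE, H. and RISTESKI, A. (2018). Simulated tempering Langevin Monte Carlo II: An improved proof using soft Markov chain decomposition. arXiv:1812.00793.

JERRUM, M., SON, J.-B., TETALI, P. and VIGODA, E. (2004). Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Ann. Appl. Probab.* **14** 1741–1765.

JOHNSON, W. B. and LINDENSTRAUSS, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* **26** 189–206.

KASHIN, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* **41** 334–351.

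LEE, J. R. and NAOR, A. (2005). Extending Lipschitz functions via random metric partitions. *Invent. Math.* **160** 59–95.

LEIGHTON, T. and RAO, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* **46** 787–832.

MADRAS, N. and RANDALL, D. (2002). Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.* **12** 581–606.

MAKARYCHEV, K. and MAKARYCHEV, Y. (2010). Metric extension operators, vertex sparsifiers and Lipschitz extendability. In *Proc. 51st IEEE Symposium on Foundations of Computer Science*.

MARCUS, M. B. and PISIER, G. (1984). Characterizations of almost surely continuous $p$-stable random Fourier series and strongly stationary processes. *Acta Math.* **152** 245–301.

MARTIN, R. and RANDALL, D. (2006). Disjoint decomposition of Markov chains and sampling circuits in Cayley graphs. *Combin. Probab. Comput.* **15** 411–448.

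OVEIS GHARAN, S. and TREVISAN, L. (2014). Partitioning into expanders. In *Proc. 25th ACM–SIAM Symposium on Discrete Algorithms*. arXiv:1309.3223.

QIN, Q. (2025). On spectral gap decomposition for Markov chains. arXiv:2504.01247.

QIN, Q. (2026). Decomposition bounds for MCMC with mixture targets: Multimodality and heavy-tailedness. arXiv:2611.20513.

WOODARD, D. B., SCHMIDLER, S. C. and HUBER, M. (2009). Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electron. J. Probab.* **14** 780–804.
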